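# Maximum bias curves and minimax bias for robust regression with several responses and non-elliptical regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berrendero and Zamar (2001) found the maximum bias of the slopes of regression estimates that minimize a monotone loss of the absolute residuals. We extend their formula from one response to any number $q$ of responses. The loss is applied to Mahalanobis norms, and the intercept and the shape matrix are estimated along with the slopes. The errors are symmetric and strictly unimodal, but neither they nor the regressors need be elliptical. For elliptical errors we find the minimax bias in this class, and one loss that attains it for every nondegenerate distribution of the regressors. For Gaussian errors and any fixed regressor distribution with finite nonsingular covariance, the minimax bias in the standardized operator norm is either infinite or asymptotic to $\exp\{b\sqrt{2q}\}$ as $q\to\infty$. Here $b$ is the maximum bias of the univariate median.

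*AMS subject classification.* 62F35, 62H12.
*Key words and phrases.* Multivariate regression, maxbias curve, minimax bias, S-estimates, minimum volume ellipsoid.

## 1. Introduction

The study of worst-case bias under contamination began with Huber (1964), who proved that the median is minimax for location. Martin, Yohai and Zamar (1989) and Yohai and Zamar (1993) developed maxbias and minimax theory for regression through the origin. Berrendero and Zamar (2001), henceforth BZ, proved the formula $B(\varepsilon)=m^{-1}(c)$ for estimates that minimize a monotone loss of the absolute residuals, allowing an intercept and non-elliptical regressors. Berrendero, Mendes and Tyler (2007) applied it to CM-estimates and obtained bounds for MM-estimates. Ando and Kimura (2015) gave bounds over larger neighborhoods.

All these regression results concern one response. For several responses there are high breakdown estimates of the same type:

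- S-estimates [Bilodeau and Duchesne (2000), Van Aelst and Willems (2005)];
- $\tau$-estimates [García Ben, Martínez and Yohai (2006)];
- least trimmed squares (LTS) estimates [Agulló, Croux and Van Aelst (2008)];
- MM-estimates [Kudraszow and Maronna (2011)].

Their biases have been compared by simulation, and we know of no published exact maxbias curve for them. Gao (2020) and Adrover and Ruiz (2025) give error bounds for depth estimates, which form a different class. In the related location and scatter problem, Rocke (1996) showed that S-estimates with a fixed score function fail to reject distant outliers in high dimension, and Adrover and Yohai (2002) compared biases under point mass contamination.

We make three contributions.

(i) We extend Theorem 1 of BZ to $q$ responses with symmetric, strictly unimodal errors, for any norm on the slopes (Theorem 1). The case $q=1$ contains their theorem. For elliptical errors and the operator norm, the formula reduces to a minimization over $p+2$ scalars, where $p$ is the number of regressors (Theorem 2).

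(ii) For elliptical errors we solve the minimax problem in this class. The optimal loss does not depend on the distribution of the regressors, which BZ call the $\mathbf x$-configuration (Theorem 3).

(iii) BZ found numerically that maxbias curves depend strongly on the $\mathbf x$-configuration, while the ranking of the estimates does not. We prove that, for Gaussian errors and regressors with finite covariance, the dependence itself vanishes as $q\to\infty$. This holds for three standard families of estimates and for the minimax bias, under explicit limits on the contamination and on the mass of hyperplanes (Theorems 4 and 5).

Section 2 fixes the notation and Section 3 states the main result. Section 4 treats elliptical errors, Section 5 the minimax problem and Section 6 the case of many responses. Section 7 concludes. The proofs are in the Appendix.

## 2. Notation and technical background

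Under the central distribution $H_0$,

$$\mathbf y=\boldsymbol\alpha_0+\Theta_0\mathbf x+\mathbf u,\qquad \mathbf y\in\mathbb R^q,\quad \mathbf x\in\mathbb R^p, \tag{1}$$

where $\mathbf u$ is independent of $\mathbf x\sim G_0$. Fix $0<\varepsilon<1$, and let $V_\varepsilon$ be the set of all mixtures $(1-\varepsilon)H_0+\varepsilon\tilde H$.

The matrix $\Theta_0$ belongs to a given nonzero linear space $\mathcal M$ of $q\times p$ matrices. Let $\mathcal G$ be a nonempty closed set of positive definite $q\times q$ matrices with determinant one. Proper subsets allow for seemingly unrelated regressions and structured covariances. For $\beta=(\boldsymbol\alpha,\Theta,\Gamma)\in\mathbb R^q\times\mathcal M\times\mathcal G$, let $F_{H,\beta}$ be the distribution function under $H$ of

$$d_\beta=\{(\mathbf y-\boldsymbol\alpha-\Theta\mathbf x)'\Gamma^{-1}(\mathbf y-\boldsymbol\alpha-\Theta\mathbf x)\}^{1/2}.$$

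Write $F_\beta=F_{H_0,\beta}$.

Let $\mathcal F$ be the set of distribution functions on $[0,\infty)$, and $\mathcal C$ the subset of those continuous on $(0,\infty)$. Given a loss $J:\mathcal F\to\mathbb R$, an estimate is any selection

$$[\mathbf T_0(H),\mathbf T(H),\hat\Gamma(H)]\in\arg\min_\beta J(F_{H,\beta}),\qquad H\in V_\varepsilon. \tag{2}$$

For $q=1$ we have $\Gamma=1$, and this is the class studied by BZ. Given a norm $\|\cdot\|$ on $\mathcal M$, the maxbias is

$$B_{\mathbf T}(\varepsilon)=\sup_{H\in V_\varepsilon}\|\mathbf T(H)-\Theta_0\|. \tag{3}$$

After subtracting $\boldsymbol\alpha_0+\Theta_0\mathbf x$ from $\mathbf y$, we take $\boldsymbol\alpha_0=\mathbf 0$ and $\Theta_0=0$. The Euclidean norm of a vector is written $|\cdot|$.

A *score function* is a continuous nondecreasing $\rho$ on $[0,\infty)$ with $\rho(0)=0$ and $\rho(\infty)=1$. Let $0<h<1$ and $F^{-1}(v)=\inf\{z:F(z)\ge v\}$. The main examples of losses are the following.

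**L1.** $J(F)=F^{-1}(h)$. This gives the minimum volume ellipsoid (MVE) estimate, which for $q=1$ and $h=1/2$ is least median of squares [Rousseeuw (1984)].

**L2.** $J(F)=\{\int_0^hF^{-1}(v)^2dv\}^{1/2}$, for the LTS estimate.

**L3.** $J(F)=S(F)=\inf\{s>0:E_F\rho(z/s)\le1-h\}$, for S-estimates.

**L4.** $J(F)=S(F)\{E_F\rho_2(z/S(F))\}^{1/2}$, for $\tau$-estimates. Here $\rho_2$ is a score function with $\rho_2(z)/z^2$ nonincreasing, and $J=0$ when $S=0$.

## 3. The main result

Our conditions on the loss are:

**A1.** (a) *If $F\le G$, then $J(F)\ge J(G)$.*

(b) *If $F_n,F\in\mathcal C$ and $F_n\to F$ pointwise on $(0,\infty)$, then $\liminf J(F_n)\ge J(F)$.*

(c) *If $F,G\in\mathcal C$, $F(0)=G(0)=\varepsilon$ and $F<G$ on $(0,\infty)$, then $J(F)>J(G)$.*

These conditions follow from assumption A1 of BZ. They hold for L1–L4 when $\varepsilon<h$ (Lemma 4). For the model we require:

**A2.** *The error has density $g(\psi(\mathbf u))$, where $g$ is positive and strictly decreasing on $(0,\infty)$, and $\psi:\mathbb R^q\to[0,\infty)$ is even and convex and vanishes exactly at the origin. Also, $P(\boldsymbol\theta'\mathbf x=a)<1$ for all $\boldsymbol\theta\ne\mathbf 0$ and all $a$.*

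For $q=1$ this is assumption A2 of BZ. It covers Gaussian and Student errors, and also non-elliptical errors such as those with independent Laplace or logistic coordinates. Put

$$J_-(F)=J[(1-\varepsilon)F+\varepsilon\delta_0],\qquad J_+(F)=\sup_{G\in\mathcal F}J[(1-\varepsilon)F+\varepsilon G]. \tag{4}$$

**THEOREM 1.** *Assume* A1 *and* A2, *and define*

$$c=\inf_\Gamma J_+(F_{\mathbf 0,0,\Gamma}),\qquad M(\Theta)=\inf_{\boldsymbol\alpha,\Gamma}J_-(F_{\boldsymbol\alpha,\Theta,\Gamma}),\qquad m(t)=\inf_{\|\Theta\|=t}M(\Theta). \tag{5}$$

*Then $m$ is strictly increasing, and the following hold.*

(a) *Every estimate* (2) *satisfies*

$$B_{\mathbf T}(\varepsilon)=m^{-1}(c)\doteq\sup\{t\ge0:m(t)\le c\}. \tag{6}$$

(b) *If $m^{-1}(c)<\infty$, the sets $\{\mathbf T(H):H\in V_\varepsilon\}$ and $\{\Theta:M(\Theta)\le c\}$ have the same closure.*

(c) *If $m^{-1}(c)<\infty$ and $J$ is lower semicontinuous for weak convergence on $\mathcal F$, the minimum in* (2) *is attained for every $H\in V_\varepsilon$.*

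The proof follows the plan of BZ, comparing outliers fitted exactly with outliers rejected completely. In addition we need a strict form of the inequality of Anderson (1955) and control of degenerating shape matrices. We also use a contamination that determines the whole slope matrix.

## 4. Elliptical errors

In the rest of the paper we assume A2 together with:

**A3.** *The sets $\mathcal M$ and $\mathcal G$ are unrestricted, and $\psi(\mathbf u)=|\mathbf u|$.*

Elliptical errors take this form after a linear change of the responses. The regressors remain general. Let $F_0$ be the distribution function of $|\mathbf u|$, and let $R^2=u_2^2+\dots+u_q^2$. For $a\in\mathbb R$, $\boldsymbol\theta\in\mathbb R^p$ and $w>0$, let $F^*_{a,\boldsymbol\theta,w}$ be the distribution function of

$$w^{-1/(2q)}\{w(u_1-a-\boldsymbol\theta'\mathbf x)^2+R^2\}^{1/2}. \tag{7}$$

**THEOREM 2.** *Under* A1–A3, *and for the operator norm, formula* (6) *holds with*

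$$c=J_+(F_0),\qquad m(t)=\inf_{|\boldsymbol\theta|=t}\ \inf_{a\in\mathbb R,\ w>0}J_-(F^*_{a,\boldsymbol\theta,w}). \tag{8}$$

Thus a slope matrix of rank one is least favorable. Compared with the univariate formula, only one more scalar has to be optimized. With Gaussian regressors no optimization remains.

**COROLLARY 1.** *Assume* A1–A3. *Let $(\mathbf u,\mathbf x)$ be standard normal and let $J$ be scale equivariant. Put*

$$\kappa_q=[J_+(F_0)/J_-(F_0)]^q. \tag{9}$$

*Then $M(\Theta)\le c$ if and only if $\det(I+\Theta\Theta')\le\kappa_q^2$. For both the operator and the Frobenius norm, $B_{\mathbf T}(\varepsilon)=(\kappa_q^2-1)^{1/2}$.*

For $q=1$ and S-estimates this is the formula of Martin, Yohai and Zamar (1989). For the MVE with $q=2$, $h=1/2$ and $\varepsilon<1/2$, it gives

$$\kappa_2=\frac{\log[(2-2\varepsilon)/(1-2\varepsilon)]}{\log(2-2\varepsilon)}.$$

## 5. Minimax bias

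From now on $\varepsilon<1/2$ and $\bar\varepsilon=\varepsilon/(1-\varepsilon)$. Let $\mathcal D$ be the set of matrices $\Theta$ such that, for some $\boldsymbol\alpha$ and $\Gamma$,

$$F_0(z)-F_{\boldsymbol\alpha,\Theta,\Gamma}(z)\le\bar\varepsilon\quad\text{for all }z\ge0. \tag{10}$$

Define $B^*(\varepsilon)=\sup_{\Theta\in\mathcal D}\|\Theta\|$ and

$$J^*(F)=\sup_{\varepsilon\le v<1-\varepsilon}\frac{F^{-1}(v)}{F_0^{-1}(v/(1-\varepsilon))}. \tag{11}$$

The lower bound below also covers *M-estimates with general scale*. These are global minimizers of $E_H\rho(d_\beta/\sigma(H))$, where $\rho$ is a score function and $\sigma(H)$ stays in a compact subset of $(0,\infty)$ on $V_\varepsilon$. MM-estimates with the minimized scale L3 are of this kind when $\varepsilon<\min(h,1-h)$.

**THEOREM 3.** *Assume* A2, A3 *and $\varepsilon<1/2$, and fix any norm.*

(a) *Every estimate* (2) *whose loss satisfies* A1, *and every M-estimate with general scale, has $B_{\mathbf T}(\varepsilon)\ge B^*(\varepsilon)$.*

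(b) *The loss $J^*$ satisfies* A1. *Whenever $B^*(\varepsilon)<\infty$, the corresponding estimate exists and has maxbias $B^*(\varepsilon)$.*

(c) *Let $(\mathbf u,\mathbf x)$ be standard normal, and use the operator or the Frobenius norm. Let $\lambda>1$ solve $\max_z[F_0(z)-F_0(z/\lambda)]=\bar\varepsilon$, with the maximum attained at $z^*$. Then $B^*(\varepsilon)=(\lambda^{2q}-1)^{1/2}$, and the MVE with $h=(1-\varepsilon)F_0(z^*)$ is minimax.*

The loss $J^*$ depends on $\varepsilon$ and $F_0$, but not on $G_0$ or on the norm. The use of stochastic dominance in (a) comes from Yohai and Zamar (1993). Part (c) extends to several responses the minimax property of least quantile estimates proved there and in Martin, Yohai and Zamar (1989).

## 6. Many responses

We now let $q\to\infty$ with $p$, $G_0$ and $\varepsilon$ fixed, and use the operator norm. The symbol $\sim$ means that the ratio tends to one. Put

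$$\pi_0=\sup_{\boldsymbol\theta\ne\mathbf 0,\,a}P(\boldsymbol\theta'\mathbf x=a),\qquad v_-=\frac{h-\varepsilon}{1-\varepsilon},\qquad v_+=\frac h{1-\varepsilon}.$$

When we take $\operatorname{Cov}(\mathbf x)=I$, this is the usual standardization that makes the bias affine invariant.

### 6.1. The standard estimates

Call $\rho$ *regular* if $\tilde\rho(y)=\rho(\sqrt y)$ is Lipschitz and has a continuous positive derivative on $\{0<\tilde\rho<1\}$. The Huber score $\min(z^2,1)$ and the Tukey score $1-(1-z^2)_+^3$ are regular.

**THEOREM 4.** *Assume* A3, *$\mathbf u\sim N(\mathbf 0,I_q)$, $\operatorname{Cov}(\mathbf x)=I$ and*

$$\varepsilon+(1-\varepsilon)\pi_0<h<1-\varepsilon. \tag{12}$$

*Let $J$ be* L1, L2, *or* L3 *with a regular score, where $h$ and $\rho$ do not depend on $q$. Then*

$$B_{\mathbf T}(\varepsilon)\sim\kappa_q,$$

*where $\kappa_q$, given by* (9), *does not depend on $G_0$. With $s_\pm=\Phi^{-1}(v_\pm)$,*

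$$\begin{aligned}
\log\kappa_q&=(s_+-s_-)\sqrt{q/2}-(s_+^2-s_-^2)/6+o(1)&&\text{for L1},\\
\kappa_q^{1/q}&\to\{h/(h-\varepsilon)\}^{1/2}&&\text{for L2},\\
\kappa_q^{1/q}&\to\rho^{-1}(1-v_-)/\rho^{-1}(1-v_+)&&\text{for L3}.
\end{aligned}$$

Let $b(\varepsilon)=\Phi^{-1}[1/(2(1-\varepsilon))]$, the maxbias of the median at the normal model. For the MVE with $h=1/2$, Theorem 4 gives $B_{\mathbf T}(\varepsilon)\sim\exp\{b(\varepsilon)\sqrt{2q}\}$. The other two families have biases exponential in $q$. Table 1 lists the constants. The ranking it shows holds, for large $q$, under every $\mathbf x$-configuration covered by the theorem.

**TABLE 1.** *Growth constants in Theorem 4 for $h=1/2$*

| $\varepsilon$ | MVE: $b(\varepsilon)$ | LTS and Huber S: $\lim B_{\mathbf T}^{1/q}$ | Tukey S: $\lim B_{\mathbf T}^{1/q}$ |
|---|---|---|---|
| 0.05 | 0.066 | 1.054 | 1.070 |
| 0.10 | 0.140 | 1.118 | 1.154 |
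| 0.20 | 0.319 | 1.291 | 1.387 |
| 0.30 | 0.566 | 1.581 | 1.794 |

### 6.2. The minimax bias

One may try to reduce the bias by adapting the loss to the dimension, as Rocke (1996) did for location and scatter. The next theorem gives the exact limit of such tuning.

**THEOREM 5.** *Assume* A2, A3 *and $\varepsilon<1/2$. If $\pi_0\ge1-\bar\varepsilon$, then $B^*(\varepsilon)=\infty$ for every $q$. If $\pi_0<1-\bar\varepsilon$, the following hold.*

(a) *If $\mathbf u\sim N(\mathbf 0,I_q)$ and $\operatorname{Cov}(\mathbf x)=I$, then*

$$B^*(\varepsilon)\sim\exp\{b(\varepsilon)\sqrt{2q}\}.$$

(b) *Let $\mathbf u=\omega\mathbf Z$, where $\mathbf Z\sim N(\mathbf 0,I_q)$ and $\omega$ is an independent positive variable with a fixed density that is positive on $(0,\infty)$. Then, with no moment condition,*

$$B^*(\varepsilon)^{1/q}\to\lambda_\omega,$$

*where $\lambda_\omega>1$ solves $\max_zP(z<\omega\le\lambda_\omega z)=\bar\varepsilon$.*

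Hence, in the setting of Theorem 4, the MVE with $h=1/2$ is asymptotically minimax at every $\varepsilon$ allowed by (12). Under multivariate Student errors, every estimate covered by Theorem 3(a) has a maxbias at least exponential in $q$.

## 7. Concluding remarks

The formula of BZ remains exact with several responses, and the mechanism behind the resulting growth is visible in Corollary 1. The criterion measures a volume. The factor $J_+/J_-$ that the outliers gain in each of the $q$ directions can therefore be spent entirely on one direction.

Our results concern the slopes. We have not obtained the maxbias of the intercept or of the shape matrix. Theorems 4 and 5 are statements about functionals with $p$ fixed, and do not address samples whose size is comparable with $q$.

## APPENDIX

**LEMMA 1.** *Under* A2, *$F_\beta(z)$ is continuous in $(\beta,z)$, $F_\beta(0)=0$, and $0<F_\beta(z)<1$ for $z>0$. If $(\boldsymbol\alpha,\Theta)\ne0$ and $z>0$, then $F_{\lambda\boldsymbol\alpha,\lambda\Theta,\Gamma}(z)$ is strictly decreasing in $\lambda\ge0$.*

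PROOF. The first assertions hold because the residual has a positive density.

Let $E=\{\mathbf r:\mathbf r'\Gamma^{-1}\mathbf r\le z^2\}$. By A2, $P(\boldsymbol\alpha+\Theta\mathbf x\ne\mathbf 0)>0$. Conditioning on $\mathbf x$, it suffices to show that $P(\mathbf u\in E+\lambda\mathbf a)$ is strictly decreasing for $\mathbf a\ne\mathbf 0$.

For $v>0$, the set $K_v=\{\psi\le v\}$ is a symmetric convex body. Put $h_v(\lambda)=\operatorname{vol}[K_v\cap(E+\lambda\mathbf a)]$. Since $\psi$ is strictly increasing along rays, its level sets are null. So $h_v(\lambda)$ is continuous in $v$, and

$$P(\mathbf u\in E+\lambda\mathbf a)=\int h_v(\lambda)\,\nu(dv),$$

where $\nu=-dg$ charges every interval of $(0,\infty)$. Each $h_v$ is even, and it is log-concave by the Brunn–Minkowski inequality. Hence it is nonincreasing on $[0,\infty)$. This much is Anderson's argument.

Suppose the probabilities at $0\le\lambda_1<\lambda_2$ are equal. Then $h_v(\lambda_1)=h_v(\lambda_2)$ for all $v$. When this value is positive, log-concavity forces it to equal $h_v(0)$. Thus the continuous function $v\mapsto h_v(\lambda_2)/h_v(0)$ takes only the values 0 and 1. It equals 1 for large $v$, and hence for all $v$.

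Let $\mathbf r_0$ minimize $\psi$ on the boundary of $E$, and take $v=\psi(\mathbf r_0)$. Then $K_v\subset E$, so $h_v(\lambda_2)=\operatorname{vol}K_v$, and therefore $K_v\subset E+\lambda_2\mathbf a$. Since $\pm\mathbf r_0\in K_v$, both points $\mathbf r_0\pm\lambda_2\mathbf a$ lie in $E$. This is impossible, because $\mathbf r_0$ is an extreme point of $E$. □

**LEMMA 2.** *Assume* A1. *If $F_n\in\mathcal F$, $G\in\mathcal C$ and $\limsup F_n(z)\le G(z)$ for all $z>0$, then $\liminf J(F_n)\ge J(G)$.*

PROOF. The functions $\tilde F_n(z)=\max\{G(z),\,n\int_z^{z+1/n}F_n(s)\,ds\}$ belong to $\mathcal C$, satisfy $\tilde F_n\ge F_n$, and converge to $G$ on $(0,\infty)$. Apply A1(a) and A1(b). □

**LEMMA 3.** *Assume* A2. *Suppose that $\Theta_n$ is bounded and $\beta_n=(\boldsymbol\alpha_n,\Theta_n,\Gamma_n)$ has no convergent subsequence. Then $F_{\beta_n}(z)\to0$ for all $z$. If* A1 *also holds, then for all $G_n\in\mathcal F$ and all $\beta$,*

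$$\liminf J[(1-\varepsilon)F_{\beta_n}+\varepsilon G_n]>J_-(F_\beta).$$

PROOF. Let $l_n$ be the smallest eigenvalue of $\Gamma_n$. As $\det\Gamma_n=1$, every subsequence has a further subsequence of one of two kinds.

In the first, $l_n\to0$. Given $\mathbf x$, the event $d_{\beta_n}\le z$ confines $\mathbf u$ to a slab of width $2z\sqrt{l_n}$. Since $\mathbf u$ has a density, such slabs have probability tending to zero uniformly.

In the second, $\Gamma_n$ converges and $|\boldsymbol\alpha_n|\to\infty$. Then $d_{\beta_n}\to\infty$ pointwise.

So $F_{\beta_n}\to0$. By Lemma 2, the lower limit in the statement is at least $J_-(F_\beta^2)$, where $F_\beta^2$ is the pointwise square. This exceeds $J_-(F_\beta)$ by A1(c). □

PROOF OF THEOREM 1. By Lemma 3, minimizing sequences for $M(\Theta)$ and $m(t)$ have convergent subsequences. By Lemma 1 and A1(b), these infima are attained. If $(\boldsymbol\alpha,\Theta,\Gamma)$ attains $m(t)$, with $t>0$ and $0\le\lambda<1$, then Lemma 1 and A1(c) give

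$$m(\lambda t)\le J_-(F_{\lambda\boldsymbol\alpha,\lambda\Theta,\Gamma})<m(t).$$

So $m$ is strictly increasing.

For $H\in V_\varepsilon$ and every $\beta$, A1(a) and (4) give

$$m(\|\Theta\|)\le M(\Theta)\le J(F_{H,\beta}),\qquad \inf_\Gamma J(F_{H,\mathbf 0,0,\Gamma})\le c. \tag{13}$$

Hence $M(\mathbf T(H))\le c$ and $B_{\mathbf T}(\varepsilon)\le m^{-1}(c)$.

For the converse we may assume $B_{\mathbf T}(\varepsilon)<\infty$. If no $\Theta_1\ne0$ has $M(\Theta_1)\le c$, then (a) and (b) already follow. Otherwise take such a $\Theta_1$, with $M(\Theta_1)$ attained at $(\boldsymbol\alpha_1,\Gamma)$. For $0<\lambda<1$ put

$$\beta=(\boldsymbol\alpha,\Theta,\Gamma)=(\lambda\boldsymbol\alpha_1,\lambda\Theta_1,\Gamma).$$

Then $J_-(F_\beta)<c$. Let $\boldsymbol\zeta\sim N(\mathbf 0,I_p)$, let $\tilde H_n$ be the distribution of

$$(\mathbf y,\mathbf x)=(\boldsymbol\alpha+n\Theta\boldsymbol\zeta,\ n\boldsymbol\zeta),$$

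and let $H_n=(1-\varepsilon)H_0+\varepsilon\tilde H_n$. Write $\beta_n$ for the estimate at $H_n$. Since $\beta$ fits the outliers exactly,

$$J(F_{H_n,\beta_n})\le J_-(F_\beta)<c. \tag{14}$$

The slopes $\Theta_n$ are bounded. By Lemma 3, $\beta_n\to\tilde\beta=(\tilde{\boldsymbol\alpha},\tilde\Theta,\tilde\Gamma)$ along a subsequence.

Suppose $\tilde\Theta\ne\Theta$. The residuals of the outliers, $\boldsymbol\alpha-\boldsymbol\alpha_n+n(\Theta-\Theta_n)\boldsymbol\zeta$, then diverge almost surely. By Lemma 1,

$$F_{H_n,\beta_n}\to(1-\varepsilon)F_{\tilde\beta}\le(1-\varepsilon)F_{\mathbf 0,0,\tilde\Gamma}+\varepsilon G\quad\text{for every }G\in\mathcal C.$$

The supremum in (4) can be restricted to $\mathcal C$, because convolving $G$ with the uniform distribution on $[0,1]$ makes it continuous and smaller. Lemma 2 therefore gives

$$\liminf J(F_{H_n,\beta_n})\ge J_+(F_{\mathbf 0,0,\tilde\Gamma})\ge c,$$

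contrary to (14). Thus $\lambda\Theta_1$ is a limit of values $\mathbf T(H_n)$. As $\lambda\in(0,1)$ is arbitrary and $m(t)$ is attained, (a) and (b) follow.

For (c), choose $t$ with $m(t)>c$, and let $\beta_n$ be a minimizing sequence at $H$. By (13), its losses converge to a limit not exceeding $c$, and $\|\Theta_n\|<t$ eventually. Lemma 3, applied with a $\beta$ attaining $m(t)$, yields a subsequence $\beta_n\to\tilde\beta$. Then $F_{H,\beta_n}\to F_{H,\tilde\beta}$ weakly, so $\tilde\beta$ is a minimizer. □

**LEMMA 4.** *The losses* L1–L4 *are scale equivariant and weakly lower semicontinuous. They satisfy* A1 *if $\varepsilon<h$.*

PROOF. Equivariance and A1(a) are immediate. For L4 one uses that $s^2\rho_2(z/s)$ is nondecreasing in $s$.

Let $F_n\to F$ weakly. If $z<F^{-1}(v)$, then $\limsup F_n(z)\le F(z)<v$. This proves semicontinuity for L1, and Fatou's lemma gives it for L2. If $0<s<S(F)$, then eventually $E_{F_n}\rho(z/s)>1-h$, so that $S(F_n)\ge s$. For L4 it follows that $J^2(F_n)\ge s^2E_{F_n}\rho_2(z/s)$. Let $n\to\infty$ and then $s\uparrow S(F)$.

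Now let $F,G$ be as in A1(c). By continuity, $F^{-1}(v)>G^{-1}(v)$ for $\varepsilon<v<1$, which settles L1 and L2. Next, $s=S(G)$ is positive and $E_G\rho(z/s)=1-h$. For any score function,

$$E_F\rho(z/s)=\int[1-F(sz)]\,d\rho(z)>E_G\rho(z/s).$$

Applied to $\rho$ and $\rho_2$, this settles L3 and L4. □

PROOF OF THEOREM 2. Under a radially decreasing density, a centered ball has the largest probability among sets of its volume. Conditioning on $\mathbf x$, we obtain

$$F_\beta\le F_0=F_{\mathbf 0,0,I}\quad\text{for all }\beta. \tag{15}$$

So $c=J_+(F_0)$, whatever the norm.

The formula for $m$ is trivial if $q=1$. Let $q\ge2$ and $\|\Theta\|=t$. After a rotation of the responses, the first row $\boldsymbol\theta'$ of $\Theta$ has length $t$. Split the residual as $(r_1,\mathbf r_2)$, with $r_1=u_1-a-\boldsymbol\theta'\mathbf x$. Let $\gamma=\Gamma_{11}$, and let $C$ be its Schur complement in $\Gamma$, so that $\det C=1/\gamma$. For a fixed vector $\mathbf l$,

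$$d_\beta^2=r_1^2/\gamma+(\mathbf r_2-r_1\mathbf l)'C^{-1}(\mathbf r_2-r_1\mathbf l).$$

Given $(\mathbf x,u_1)$, the vector $(u_2,\dots,u_q)$ has a radially decreasing density. The event $d_\beta\le z$ confines it to an ellipsoid, possibly empty, with the same volume as the ball $\{\gamma^{1/(q-1)}R^2\le z^2-r_1^2/\gamma\}$. Therefore

$$F_\beta\le F^*_{a,\boldsymbol\theta,w},\qquad w=\gamma^{-q/(q-1)}. \tag{16}$$

Conversely, $F^*_{a,\boldsymbol\theta,w}=F_\beta$ when $\boldsymbol\alpha=a\mathbf e_1$, $\Theta=\mathbf e_1\boldsymbol\theta'$ and $\Gamma^{-1}=w^{-1/q}\operatorname{diag}(w,1,\dots,1)$. Now (8) follows from A1(a). □

PROOF OF COROLLARY 1. The residual is normal with covariance $I+\Theta\Theta'$. Put $\lambda_\Theta=\det(I+\Theta\Theta')^{1/(2q)}$. Standardizing the residual and comparing with a ball gives

$$F_\beta(z)\le F_0(z/\lambda_\Theta), \tag{17}$$

with equality when $\boldsymbol\alpha=\mathbf 0$ and $\Gamma\propto I+\Theta\Theta'$. Hence $M(\Theta)=\lambda_\Theta J_-(F_0)$. Here $J_-(F_0)>0$, by equivariance and A1(c). For either norm, $\det(I+\Theta\Theta')\ge1+\|\Theta\|^2$, with equality at rank one. The result follows from (6). □

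PROOF OF THEOREM 3. (a) If $\beta$ satisfies (10), then

$$G(z)=\inf_{s\ge z}\{1-[F_0(s)-F_\beta(s)]/\bar\varepsilon\}$$

is a distribution function, and $(1-\varepsilon)F_0+\varepsilon G\le(1-\varepsilon)F_\beta+\varepsilon$. So $J_-(F_\beta)\le J_+(F_0)=c$, and Theorem 1 gives the bound for the estimates (2).

Consider an M-estimate with general scale and finite maxbias. Take a nonzero element of $\mathcal D$, and multiply it and its intercept by $\lambda\in(0,1)$. By Lemma 1, the resulting $\beta$ satisfies (10) strictly. Define $H_n$ and $\beta_n$ as in the proof of Theorem 1, and pass to a subsequence with $\sigma(H_n)\to\sigma$. Put

$$\mathcal I(F)=\int[1-F(\sigma z)]\,d\rho(z).$$

The objective at $\beta$ tends to $(1-\varepsilon)\mathcal I(F_\beta)$. This is smaller than both $1-\varepsilon$ and $(1-\varepsilon)\mathcal I(F_0)+\varepsilon$.

If $\beta_n$ had no convergent subsequence, the objective at $\beta_n$ would have lower limit at least $1-\varepsilon$, by Lemma 3. If a subsequence converged to $\tilde\beta$ with $\tilde\Theta\ne\Theta$, the objective would tend to $(1-\varepsilon)\mathcal I(F_{\tilde\beta})+\varepsilon\ge(1-\varepsilon)\mathcal I(F_0)+\varepsilon$. Both cases contradict minimality. So $\Theta$ is a limit of estimates, and we let $\lambda\uparrow1$.

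(b) The loss $J^*$ is finite, being at most $F^{-1}(1-\varepsilon)/F_0^{-1}(\bar\varepsilon)$. It is monotone and weakly lower semicontinuous, as a supremum of such functionals. If $F(0)=\varepsilon$ and $s>0$, then

$$J^*(F)\le s\iff F(sz)\ge(1-\varepsilon)F_0(z)\ \text{ for all }z\ge0. \tag{18}$$

Let $F,G$ be as in A1(c), and put $s=J^*(F)>0$. The function $G(sz)-(1-\varepsilon)F_0(z)$ is continuous and positive, with limit $\varepsilon$ at zero and at infinity. So it is bounded away from zero. As $G(s'z)\to G(sz)$ uniformly when $s'\uparrow s$, (18) gives $J^*(G)<s$. Thus A1 holds.

For this loss $c\le1$, directly from (11). If $m(t)\le c$, then by (18) a parameter attaining $m(t)$ satisfies (10). Hence $m^{-1}(c)\le B^*(\varepsilon)$. Apply part (a) and Theorem 1.

(c) The function $\lambda\mapsto\max_z[F_0(z)-F_0(z/\lambda)]$ increases continuously and strictly from 0 to 1 on $[1,\infty)$. By (17), $\mathcal D=\{\Theta:\lambda_\Theta\le\lambda\}$, which gives $B^*(\varepsilon)$. For L1 with the stated $h\in(\varepsilon,1-\varepsilon)$, we have $J_+(F_0)=z^*$ and $J_-(F_0)=z^*/\lambda$. Apply Corollary 1. □

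We need three more lemmas for Theorems 4 and 5. In those theorems the distribution of $\mathbf v=(u_1,\mathbf x')'$ does not depend on $q$. When $\mathbf x$ has a covariance, we center it, which affects only the intercept. Let

$$\Xi=\{\mathbf e'\mathbf v-a:|\mathbf e|=1,\ a\in\mathbb R\}.$$

For $|\boldsymbol\theta|=t$, the variable $\xi=(u_1-a-\boldsymbol\theta'\mathbf x)/\sqrt{1+t^2}$ belongs to $\Xi$. After rescaling $w$, (7) becomes

$$\{(1+t^2)/w\}^{1/(2q)}(w\xi^2+R^2)^{1/2}. \tag{19}$$

From here on $w$ has this meaning, and $F^*$ denotes the distribution function of (19).

**LEMMA 5.** *We have $\lim_{\eta\downarrow0}\sup_\Xi P(|\xi|\le\eta)\le\pi_0$, and the supremum defining $\pi_0$ is attained. If $\operatorname{Cov}(\mathbf v)=I$, then $\lim_{N\to\infty}\inf_\Xi E\min(\xi^2,N)\ge1$.*

PROOF. Every sequence in $\Xi$ has a subsequence along which, pointwise, either $|\xi_n|\to\infty$ or $\xi_n\to\xi\in\Xi$. In the second case $P(\xi=0)\le\pi_0$, and $E\xi^2\ge1$ under the covariance condition. Apply Fatou's lemma to $1\{|\xi_n|>\eta_n\}$ with $\eta_n\to0$, and to $\min(\xi_n^2,N_n)$ with $N_n\to\infty$. For attainment, take $\eta_n=0$ and a maximizing sequence $\xi_n$ not involving $u_1$. □

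In Lemmas 6 and 7, $\mathbf u$ is standard normal, $\operatorname{Cov}(\mathbf x)=I$, and $J$ is one of the losses in Theorem 4 with $\varepsilon<h$. Let $K$ and $k$ be the distribution function and density of $R^2\sim\chi^2_{q-1}$. For $W\ge0$ independent of $R$, let $\sigma(W)$ be the value of $J_-$ at the distribution of $(W+R^2)^{1/2}$.

**LEMMA 6.** *Let $W=W_q$ have mean $\mu\in(0,q^{1/4}]$, and suppose $E[W\min(1,W/\sqrt q)]=o(\mu)$. Then, uniformly in $z$,*

$$P(W+R^2\le z)=K(z)-\mu k(z)+o(\mu q^{-1/2}). \tag{20}$$

*Moreover, $\sigma^2(0)$ is of exact order $q$, and $2q\log[\sigma(W)/\sigma(0)]\sim\mu$.*

PROOF. The characteristic function of $R^2$ has modulus $(1+4s^2)^{-(q-1)/4}$. Fourier inversion gives $\sup k=O(q^{-1/2})$ and $\sup|k'|=O(q^{-1})$. Hence

$$|K(z-W)-K(z)+Wk(z)|\le Cq^{-1/2}W\min(1,W/\sqrt q).$$

Taking expectations proves (20). For the rest, write $v=v_-$. We show in each case that

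$$\sigma^2(W)/\sigma^2(0)=1+(1+o(1))\mu/q.$$

*Loss* L1. Let $Q_W$ be the quantile function of $W+R^2$, and fix $s\in(0,1)$. The local limit theorem shows that $k(Q_0(s))$ is of exact order $q^{-1/2}$. By (20), for fixed $\gamma$,

$$P\{W+R^2\le Q_0(s)+\gamma\mu\}=s+(\gamma-1)\mu k(Q_0(s))+o(\mu q^{-1/2}).$$

Taking $\gamma$ on either side of 1 yields

$$Q_W(s)-Q_0(s)\sim\mu. \tag{21}$$

The claim follows, since $\sigma^2(W)=Q_W(v)$ and $Q_0(v)\sim q$.

*Loss* L2. Here $\sigma^2(W)=(1-\varepsilon)\int_0^vQ_W$, and $\int_0^vQ_0\sim vq$. By (21) and Fatou's lemma, $\int_0^v(Q_W-Q_0)\ge(v-o(1))\mu$. The event $\{R^2\le Q_0(v)\}$ has probability $v$, so also

$$\int_0^vQ_W\le E[(W+R^2)1\{R^2\le Q_0(v)\}]=\int_0^vQ_0+v\mu.$$

*Loss* L3. The number $s_0=\sigma^2(0)$ satisfies $E\tilde\rho(R^2/s_0)=1-v$. By the law of large numbers, $q/s_0\to y_0=\tilde\rho^{-1}(1-v)$. Fix $\gamma>0$ and put $s=s_0(1+\gamma\mu/q)$. Then

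$$\tilde\rho\Big(\frac{W+R^2}s\Big)-\tilde\rho\Big(\frac{R^2}{s_0}\Big)=D\,\frac{W-\gamma\mu R^2/q}s,$$

where the difference quotient $D$ is bounded. It tends uniformly to $\tilde\rho'(y_0)$ on the event

$$A=\{|R^2/q-1|\le q^{-1/4},\ W\le\sqrt q\}.$$

We have $P(A^c)\to0$, and $R^2/q$ is bounded in $L^2$. Independence and the hypothesis on $W$ give $E[W1_{A^c}]=o(\mu)$. Therefore

$$E\tilde\rho\big((W+R^2)/s\big)=1-v+(\mu/s)\{(1-\gamma)\tilde\rho'(y_0)+o(1)\}.$$

Eventually $\sigma^2(W)\ge s$ if $\gamma<1$, and $\sigma^2(W)\le s$ if $\gamma>1$. □

Define $\Lambda(w,\xi)=w^{-1}[\sigma(w\xi^2)/J_-(F_0)]^{2q}$. By (19) and scale equivariance,

$$J_-(F^*)^{2q}=(1+t^2)\,\Lambda(w,\xi)\,J_-(F_0)^{2q}. \tag{22}$$

**LEMMA 7.** *Let $\xi=\xi_q\in\Xi$ and $w=w_q>0$ be arbitrary sequences.*

(a) *If $E\xi=0$, then $\Lambda(1,\xi)\to1$.*

(b) *If $w\le q^2$, then $\liminf\Lambda(w,\xi)\ge1$.*

(c) *If $w>q^2$ and* (12) *holds, then $\Lambda(w,\xi)\to\infty$.*

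PROOF. If $E\xi=0$, then $E\xi^2=1$ and $\xi^2\le|\mathbf v|^2$, so Lemma 6 applies to $W=\xi^2$. In particular it applies to $u_1^2$, for which $\sigma(u_1^2)=J_-(F_0)$. This proves (a). It also shows that, for general $w$ and $\xi$,

$$\log\Lambda(w,\xi)=2q\log[\sigma(w\xi^2)/\sigma(0)]-\log w-1+o(1).$$

For (b), apply Lemma 6 to $W=\min(w\xi^2,q^{1/4})$. By monotonicity,

$$\log\Lambda(w,\xi)\ge(1+o(1))EW-\log w-1+o(1).$$

If $w\le q^{1/8}$, Lemma 5 gives $EW\ge(1-o(1))w$, and we use the inequality $aw-\log w-1\ge\log a$. If $q^{1/8}<w\le q^2$, Lemma 5 gives $EW\ge(1-o(1))q^{1/8}$, and the right side tends to infinity.

For (c), Lemma 5 provides $\eta>0$ such that

$$\pi_1=\varepsilon+(1-\varepsilon)\sup_\Xi P(|\xi|\le\eta)<h.$$

By monotonicity, $\sigma(w\xi^2)\ge\eta\sqrt w\,J[\pi_1\delta_0+(1-\pi_1)\delta_1]$, and the last factor is positive. Since $\sigma^2(0)=O(q)$, for some constant $C$,

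$$\log\Lambda(w,\xi)\ge(q-1)\log w-q\log(Cq)-1+o(1)\to\infty.\qquad\square$$

We shall use the classical expansion of chi-square quantiles [Fisher and Cornish (1960)]. Uniformly for bounded $s$,

$$F_0^{-1}(\Phi(s))^2=q+s\sqrt{2q}+\tfrac23(s^2-1)+O(q^{-1/2}).$$

Taking logarithms,

$$q\log F_0^{-1}(\Phi(s))=\tfrac q2\log q+s\sqrt{q/2}-(s^2+2)/6+o(1). \tag{23}$$

PROOF OF THEOREM 4. For L1, $J_\pm(F_0)=F_0^{-1}(v_\pm)$, and (23) gives the expansion of $\log\kappa_q$. For L2,

$$J_\pm^2(F_0)=(1-\varepsilon)\int_0^{v_\pm}F_0^{-1}(s)^2ds\sim(1-\varepsilon)v_\pm q.$$

For L3, $E\rho(|\mathbf u|/J_\pm(F_0))=1-v_\pm$, so $J_\pm(F_0)\sim\sqrt q/\rho^{-1}(1-v_\pm)$. This proves the three rates. In each case $\kappa_q\to\infty$.

By Theorem 2, (22) and Lemma 7,

$$m(t)^{2q}=(1+o(1))(1+t^2)J_-(F_0)^{2q}\quad\text{uniformly in }t\ge0.$$

Here part (a) of the lemma gives the upper bound, and parts (b) and (c) give the lower bound. Since $c=J_+(F_0)$, formula (6) yields $1+B_{\mathbf T}^2(\varepsilon)\sim\kappa_q^2$. □

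PROOF OF THEOREM 5. Choose $\boldsymbol\theta\ne\mathbf 0$ and $a$ with $P(a+\boldsymbol\theta'\mathbf x=0)=\pi_0$. For $\beta=(na\mathbf e_1,n\mathbf e_1\boldsymbol\theta',I)$ we have $F_\beta\ge\pi_0F_0$. If $\pi_0\ge1-\bar\varepsilon$, then (10) holds for every $n$, and $B^*(\varepsilon)=\infty$.

Assume now $\pi_0<1-\bar\varepsilon$.

*Upper bounds.* Take any sequence $\Theta_q\in\mathcal D$, with norms $t=t_q$. By (16), there are $w$ and $\xi$ for which the distribution (19) satisfies $F_0-F^*\le\bar\varepsilon$.

We claim that $w\le q^2$ eventually. In both (a) and (b), $F_0(q^{3/4})\to1$. If $w>q^2$ along a subsequence, Lemma 5 gives

$$F^*(q^{3/4})\le P(\xi^2\le q^{-1/2+2/q})\le\pi_0+o(1).$$

This contradicts $1-\pi_0>\bar\varepsilon$, and the claim is proved.

In case (a), let $J$ be L1 with $h=1/2$. Since $v_+-v_-=\bar\varepsilon$, we have $J_-(F^*)\le J_+(F_0)$. By (22), Lemma 7(b) and (23),

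$$\sqrt{1+t^2}\le(1+o(1))\kappa_q\sim\exp\{b(\varepsilon)\sqrt{2q}\}.$$

In case (b), put $\Delta(\lambda)=\max_zP(z<\omega\le\lambda z)$. This function increases continuously and strictly from 0 to 1 on $[1,\infty)$. Suppose $(1+t^2)^{1/(2q)}\ge\lambda>1$ along a subsequence. Then the variable (19) is at least $\lambda q^{-1/q}R$. Both $R/\sqrt q$ and $|\mathbf u|/\sqrt q$ converge in distribution to $\omega$. Passing to the limit in $F_0-F^*\le\bar\varepsilon$ gives $\Delta(\lambda)\le\bar\varepsilon$, that is, $\lambda\le\lambda_\omega$.

*Lower bounds.* Given $\lambda>1$, choose $\boldsymbol\theta$ with $1+|\boldsymbol\theta|^2=\lambda^{2q}$, and take $a=0$ and $w=1$. Then (19) equals $\lambda(\xi^2+R^2)^{1/2}$, with $|\xi|\le|\mathbf v|$. If $F_0-F^*\le\bar\varepsilon$, it follows that $B^*(\varepsilon)\ge(\lambda^{2q}-1)^{1/2}$.

In case (b), fix $\lambda<\lambda_\omega$. The limiting distributions are continuous, so $\sup(F_0-F^*)\to\Delta(\lambda)<\bar\varepsilon$. This completes (b).

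In case (a), write $b=b(\varepsilon)$, fix $\gamma>0$, and define $\lambda$ by $q\log\lambda=b\sqrt{2q}-\gamma$. Applying (20) to $W=\xi^2$ and to $W=u_1^2$ gives

$$\sup_z|F^*(z)-F_0(z/\lambda)|=o(q^{-1/2}). \tag{24}$$

Let $z_q$ maximize $F_0(z)-F_0(z/\lambda)$, and write $F_0(z_q)=\Phi(s_1)$ and $F_0(z_q/\lambda)=\Phi(s_2)$. In the variable $y=\sqrt{2q}\log(z/\sqrt q)$, this difference converges uniformly to $\Phi(y)-\Phi(y-2b)$, by the central limit theorem. The limit has its unique maximum at $y=b$. Hence $s_1\to b$ and $s_2\to-b$.

Now (23) gives $q\log\lambda=(s_1-s_2)\sqrt{q/2}+o(1)$, so

$$s_1-s_2=2b-(\gamma+o(1))\sqrt{2/q}.$$

Since $2\Phi(b)-1=\bar\varepsilon$,

$$\Phi(s_1)-\Phi(s_2)\le2\Phi\Big(\frac{s_1-s_2}2\Big)-1=\bar\varepsilon-(\gamma+o(1))\Phi'(b)\sqrt{2/q}.$$

Together with (24), this shows that $F_0-F^*\le\bar\varepsilon$ for large $q$. Thus $\liminf B^*(\varepsilon)e^{-b\sqrt{2q}}\ge e^{-\gamma}$. Let $\gamma\downarrow0$. □
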